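\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Price of Ignoring the Penalty in Optimal Reinsurance for Gerber-Shiu Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preischl and Thonhauser observed that the asymptotically optimal retention for a Gerber-Shiu function does not involve the penalty. We determine how well a single strategy can actually serve all nondecreasing penalties. The setting is the Cram\'er-Lundberg model with discounting, non-cheap proportional reinsurance under the expected value principle, and a class of light-tailed claims containing the gamma and phase-type laws. Let the penalties take values in $[1,M]$, $M\to\infty$, and let the capital exceed a fixed multiple of $\log M$. Then every dynamic strategy misses the optimum for some penalty by a factor $M^{q-o(1)}$, and a feedback strategy attains this bound. The exponent $q>0$ is given by a scalar differential equation. The retention that maximizes the adjustment coefficient has a strictly larger exponent, about $0.95$ against $0.05$ for one of their parameter sets. The proofs rest on a first order equation which yields the value function of every such penalty up to a power of $\log M$.
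\end{abstract}

\section{Introduction and Preliminaries}
\subsection{Motivation}
A classical way of choosing reinsurance is to maximize the adjustment coefficient, see \cite{waters} and \cite{hald}. When the aim is a small ruin probability and claims are light-tailed, dynamic control theory supports this rule: under suitable conditions, the best constant control already has the optimal decay rate and is the limit of the optimal feedback control. We refer to \cite{hipp} for investment, to Chapter~4 of \cite{schmidli} for reinsurance, and to \cite{klinge} for a recent extension to prevention.

\cite{pt} replaced the ruin probability by the discounted penalty functions of \cite{gerber}. They found that it can pay to run the reserve down to zero on purpose, which they call smooth ruin. In their Section~4.4, they also point out that under a constant strategy the penalty enters only the constant of the Cram\'er-Lundberg approximation. Hence one retention $u^*$ is asymptotically optimal whatever the penalty. This is attractive, since an insurer rarely knows more about the penalty than that it increases with the surplus prior to ruin and with the deficit. It concerns decay rates only, however, and leaves open how much is lost by using $u^*$, or any other single strategy.

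We answer this for nondecreasing penalties with values in $[1,M]$, under the assumptions of the next subsection. For large capital we find the exact power of $M$ that every strategy must lose and the larger power that $u^*$ loses (Theorem~\ref{thm:large}). We also find the exact power for a feedback rule that has to work from every initial capital (Theorem~\ref{thm:all}). Since the worst penalty changes with $M$, asymptotics for a fixed penalty do not suffice. Our main tool is therefore a two-sided estimate of the value function that is uniform in the penalty (Theorem~\ref{thm:value}). We are not aware of earlier results of either kind for this problem.

Two ideas are borrowed. Integrating a level dependent adjustment coefficient goes back to \cite{asmussen}, who treat uncontrolled processes. Judging one decision by its worst ratio over a class of objectives is familiar from approximation algorithms, see \cite{goel}. As usual in minimax problems, we bound this ratio from below with a least favourable mixture.

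\subsection{The model}
Claims arrive at the jump times $T_i$ of a Poisson process $N$ with intensity $\lambda$. Their heights $Y_i$ are independent of $N$ and i.i.d., with a continuous distribution on $(0,\infty)$. Write $\bar F$ for its tail, $\beta$ for its mean and $m(s)=\E[e^{sY}]$. A \textit{strategy} is a $[0,1]$-valued process $u$, previsible for the filtration of the claims. It produces the reserve
\[
 X_t=x+\int_0^tc(u_s)\,ds-\sum_{i=1}^{N_t}u_{T_i}Y_i,\qquad c(u)=bu-a .
\]
Here $a=\lambda\beta(\theta-\eta)$ and $b=\lambda\beta(1+\theta)$, where $0<\eta<\theta$ are the safety loadings of cedent and reinsurer. A \textit{feedback rule} is a Borel map $U:(0,\infty)\to[0,1]$ for which $\dot x=c(U(x))$ has a unique solution from every starting point, up to the time it hits $0$. It is used as $u_t=U(X_{t-})$, and $X$ is then a piecewise deterministic strong Markov process.

Let $\tau=\inf\{t:X_t\le0\}$ and fix $\delta>0$. By $\W$ we denote the set of Borel functions $w:[0,\infty)^2\to[1,\infty)$ that are nondecreasing in each argument and normalized by $w(0,0)=1$. We put $\W_M=\{w\in\W:w\le M\}$. After scaling, both penalties in the examples of \cite{pt} are of this kind. Set
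\[
 \Phi_w^u(x)=\E_x\left[e^{-\delta\tau}w(X_{\tau-},|X_\tau|)\one_{\tau<\infty}\right],\qquad V_w(x)=\inf_u\Phi^u_w(x).
\]
The index $1$ stands for $w\equiv1$. Almost surely, ruin is either smooth, with $X_{\tau-}=X_\tau=0$, or caused by a claim, with $X_{\tau-}>0$.

We use two conditions on the claims.
\begin{enumerate}
 \item[(A1)] There are $0<s_0<s_1$ with $\lambda m'(s_0)=b$ and $m(s_1)<\infty$.
 \item[(A2)] $\log\bar F(y)=-\nu y+o(y)$ as $y\to\infty$, for some $\nu<\infty$.
\end{enumerate}
Condition (A1) is in force throughout, while (A2) is assumed only where stated. Together they imply $\nu\ge s_1$. Exponential, gamma and phase-type laws satisfy both. Constants $C,C_0,C_1,\dots$ depend only on $\lambda,\delta,\eta,\theta$ and the claim distribution, and $C$ may change from line to line.

The function $\Gamma(s)=(\delta+bs-\lambda(m(s)-1))/a$ is strictly increasing and concave on $[0,s_0]$, with $\Gamma(0)=\kappa:=\delta/a$. Since $\Gamma-s\Gamma'\ge\kappa$, the map $s\mapsto s/\Gamma(s)$ has a positive derivative. So $\gamma(s/\Gamma(s))=\Gamma(s)$ defines a smooth, strictly increasing function $\gamma$. The Lundberg function
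\[
 \psi(u,\alpha)=\lambda(m(u\alpha)-1)-c(u)\alpha-\delta=a(\alpha-\Gamma(u\alpha))
\]
vanishes at $\alpha=\gamma(u)$, so $\gamma(u)$ is the adjustment coefficient of the retention $u$. The maximizing retention and the maximal coefficient are
\[
 u^*=\min\{1,s_0/\Gamma(s_0)\},\qquad\gamma^*=\gamma(u^*).
\]
We have $u^*\gamma^*\le s_0$, with equality if $u^*<1$. \textit{By convention we put $\gamma(u)=\gamma^*$ for $u>u^*$}, which makes $\gamma$ nondecreasing and Lipschitz on $[0,\infty)$. As $\psi(u,\cdot)$ is convex and $\psi(u,0)=-\delta$, we get for $u\le u^*$
\begin{equation}\label{convex}
 \psi(u,t\gamma(u))\le(t-1)\delta\ \ (0\le t\le1),\qquad \psi(u,t\gamma(u))\ge(t-1)\delta\ \ (t\ge1).
\end{equation}

\subsection{Two comparison lemmas}
A claim arriving at reserve $x>0$ and retention $u\ge0$ causes the expected immediate penalty
\[
 g_w(x,u)=\E\left[w(x,uY-x)\one_{uY\ge x}\right]\in[0,\infty].
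\]
The expression minimized in the Hamilton-Jacobi-Bellman (HJB) equation is
\[
 \LL^uf(x)=c(u)f'(x)-(\lambda+\delta)f(x)+\lambda\E\left[f(x-uY)\one_{uY<x}\right]+\lambda g_w(x,u).
\]
We only need the following standard verification argument.

\begin{lemma}\label{lem:verif}
 Let $w\in\W$ and let $f(x)=f(0)+\int_0^xf'(t)\,dt$ be bounded, where $f'$ is bounded and continuous outside a countable set.
 \begin{enumerate}[(i)]
  \item If $f(0)\le1$ and $\LL^uf(x)\ge0$ for all $x>0$ and $u\in[0,1]$, then $V_w\ge f$.
  \item If $f(0)\ge1$ and $\LL^{U(x)}f(x)\le0$ for a feedback rule $U$ and all $x>0$, then $\Phi^U_w\le f$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 Between claims, $f(X_t)$ is Lipschitz with derivative $c(u_t)f'(X_t)$ a.e. The countable set does no harm, because $c(u_t)=0$ at almost all times that $X$ spends in it. By the compensation theorem, ruin by a claim contributes $\E_x\int_0^\tau e^{-\delta t}\lambda g_w(X_t,u_t)\,dt$ to $\Phi^u_w(x)$. Now $\LL^uf-\lambda g_w$ is bounded, so we may add Dynkin's formula for the process killed by a ruining claim. This gives
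 \[
  \Phi^u_w(x)=f(x)+(1-f(0))\,\E_x\left[e^{-\delta\tau}\one_{\text{smooth ruin}}\right]+\E_x\int_0^\tau e^{-\delta t}\LL^{u_t}f(X_t)\,dt,
 \]
 and both statements follow.
\end{proof}

We will approximate $V_w$ by a function $e^{-\ell}$ built on a simple rule: retain as much as possible, up to $u^*$, as long as $g_w$ does not exceed the current value $e^{-\ell(x)}$. Observe that
\[
 g_w(x,rx)=\E\left[w(x,x(rY-1))\one_{rY\ge1}\right]\ge\bar F(1/r)
\]
is nondecreasing in both $x$ and $r$. It is left continuous in $r$, since $Y$ has no atoms and $w(x,\cdot)$ has only countably many jumps. Hence for $x,l>0$
\[
 \rho(x,l)=\max\{r\ge0:g_w(x,rx)\le e^{-l}\}
\]
is well defined, finite and nonincreasing in both arguments. Consider
\begin{equation}\label{ode}
 \ell'(x)=\gamma\big(x\rho(x,\ell(x))\big),\qquad\ell(0)=0 .
\end{equation}
For its solution $\ell_w$ we write $\rho_w(x)=\rho(x,\ell_w(x))$ and
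\[
 U_w(x)=\min\{u^*,x\rho_w(x)\}=\max\{u\le u^*:g_w(x,u)\le e^{-\ell_w(x)}\}.
\]

\begin{lemma}\label{lem:ode}
 For $w\in\W$, equation \eqref{ode} has exactly one absolutely continuous solution $\ell_w$. Let $z\ge0$, let $P:(z,\infty)\to[0,u^*]$ be Borel and let $k(x)=k(z)+\int_z^x\gamma(P(t))\,dt$.
 \begin{enumerate}[(i)]
  \item If $k(z)\le\ell_w(z)$ and $g_w(x,P(x))\le e^{-k(x)}$ for $x>z$, then $k\le\ell_w$ on $[z,\infty)$.
  \item If $k(z)\ge\ell_w(z)$ and $g_w(x,u)\ge e^{-k(x)}$ whenever $x>z$ and $P(x)<u\le u^*$, then $k\ge\ell_w$ on $[z,\infty)$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 The functions with $\ell(0)=0$ and difference quotients in $[\kappa,\gamma^*]$ form a convex set which is compact for locally uniform convergence. The map $\ell\mapsto\int_0^\cdot\gamma(t\rho(t,\ell(t)))\,dt$ sends this set into itself. If $\ell_j\to\ell$ and $0<\eps<x$, then eventually $\ell(x-\eps)\le\ell_j(x)\le\ell(x+\eps)$, and so
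 \[
  \rho(x+\eps,\ell(x+\eps))\le\rho(x,\ell_j(x))\le\rho(x-\eps,\ell(x-\eps)).
 \]
 Thus the integrands converge at all continuity points of the monotone function $\rho(\cdot,\ell(\cdot))$, and the map is continuous. The Schauder-Tychonoff theorem provides a solution.

 In (i), we have $P\le U_w$ wherever $k>\ell_w$, so $k-\ell_w$ cannot become positive. In (ii), we have $U_w\le P$ wherever $k<\ell_w$, so $k-\ell_w$ cannot become negative. Applying (i) to two solutions shows uniqueness.
\end{proof}

\section{Main Results}
The function $U_w$ may jump, so as a strategy we use its smoothed version
\[
 \tilde U_w(x)=\min\Big\{u^*,\ x\int_1^2\rho_w(x+t)\,dt\Big\}.
\]
It is locally Lipschitz on $[0,\infty)$ and therefore a feedback rule.

\begin{theorem}\label{thm:value}
 Assume (A1). There is a constant $C$ such that for every $w\in\W$, bounded or not, and every $x>0$
 \[
  Q^{-C}e^{-\ell_w(x)}\le V_w(x)\le\Phi_w^{\tilde U_w}(x)\le Q^{C}e^{-\ell_w(x)},
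 \]
 where $Q=2+\min\{x,\log\sup w\}$.
\end{theorem}

We measure the quality of a strategy $u$ for all penalties at once by
\[
 \Reg^u_M(x)=\sup_{w\in\W_M}\frac{\Phi^u_w(x)}{V_w(x)} .
\]
To state the exponents, assume (A2), put $\sigma=\nu/u^*-\gamma^*>0$ and let
\[
 \phi(v)=\gamma^*-\gamma\Big(\frac{\nu}{\gamma^*+\max\{v,\sigma\}}\Big),\qquad v\in\R .
\]
This function is nondecreasing, Lipschitz, bounded by $\gamma^*$, and positive exactly for $v>\sigma$. Given a nondecreasing $\omega:(0,\infty)\to[0,1]$, let $\Lambda_\omega$ solve
\begin{equation}\label{limitode}
 \Lambda_\omega'(\xi)=\phi\Big(\frac{\omega(\xi)-\Lambda_\omega(\xi)}{\xi}\Big),\qquad\Lambda_\omega(0)=0 .
\end{equation}
A solution exists by Carath\'eodory's theorem. As the right hand side is nonincreasing in $\Lambda_\omega$ and nondecreasing in $\omega$, the solution is unique and nondecreasing in $\omega$. It is constant on $[1/\sigma,\infty)$. Finally, for $\zeta\ge0$ define
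\[
 \Omega(\zeta)=\exp\Big(-\int_\zeta^\infty\frac{\phi(1/t)}{1+t\phi(1/t)}\,dt\Big).
\]
Then $0\le\Omega'\le\gamma^*$, and $\Omega=1$ on $[1/\sigma,\infty)$. Our constants are
\[
 p=\Omega(0),\quad\bar p=\max_{\zeta\ge0}\,(\Omega(\zeta)-\sigma\zeta),\quad q=\Lambda_\Omega(1/\sigma),\quad I=\int_0^\infty\phi(1/t)\,dt .
\]

\begin{theorem}\label{thm:large}
 Assume (A1) and (A2). As $M\to\infty$, the following holds uniformly for $x\ge\sigma^{-1}\log M$.
 \begin{enumerate}[(i)]
  \item $\inf_u\Reg^u_M(x)\ge M^{q-o(1)}$, where the infimum runs over all strategies.
  \item There is a feedback rule $U$, depending on $M$ but not on $x$, with $\Reg^U_M(x)\le M^{q+o(1)}$.
  \item The constant strategy $u^*$ has $\Reg^{u^*}_M(x)=M^{\bar p+o(1)}$.
 \end{enumerate}
 Moreover, $0<p(1-p)\le q\le1-p$ and $q<\bar p<1$. If $u^*\gamma^*\le\nu/2$, then $\bar p=p$.
\end{theorem}

If the same rule has to perform well for small capital too, the exponent has a closed form.

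\begin{theorem}\label{thm:all}
 Assume (A1) and (A2). As $M\to\infty$,
 \[
  \inf_U\,\sup_{x>0}\,\Reg^U_M(x)=M^{\frac{I}{1+I}+o(1)},
 \]
 where the infimum runs over all feedback rules.
\end{theorem}

\begin{remark}
 The lower bounds for $\Reg$ use only the penalty $1$ and the two-valued penalties $1+(M-1)\one_{x>z}$. These are increasing limits of continuous members of $\W_M$. By monotone convergence, and since $V_w$ is monotone in $w$, Theorems~\ref{thm:large} and~\ref{thm:all} remain true if only continuous penalties are admitted.
\end{remark}

\section{Verification of the Bounds for the Value Function}
In this section we prove Theorem~\ref{thm:value}. Fix $w\in\W$, drop the index from $\ell_w,\rho_w,U_w,\tilde U_w$, and let $\ell'$ denote $\gamma(U)$ at every point. The key fact is that $\rho$, and hence $U(x)/x$, is nonincreasing. However irregular $w$ is, the retention can therefore rise only slowly.

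Let $n=\log\sup w$. Markov's inequality gives $g_w(x,rx)\le m(s_1)e^{n-s_1/r}$. Since $\ell(x)\le\gamma^*x$, it follows that $\rho(x)\ge s_1/(\gamma^*x+n+\log m(s_1))$. Because $s_1>u^*\gamma^*$, there are $C_0\ge2$ and $\sigma_1>0$, independent of $w$, such that
\begin{equation}\label{far}
 U(x)=\tilde U(x)=u^*\quad\text{and}\quad g_w(x,u^*)e^{\ell(x)}\le e^{-\sigma_1x}\qquad\text{for }x\ge x_w,
\end{equation}
where $x_w=C_0(1+n)$. For unbounded $w$ we have $x_w=\infty$. Put $\Delta(x)=\log(2+\min\{x,x_w\})$, so that $\Delta(x)\le C\log Q$.

\begin{lemma}\label{lem:lower}
 $V_w(x)\ge\exp(-\ell(x)-C\Delta(x))$.
\end{lemma}
\begin{proof}
 Let $\eps(x)=(1+x)^{-1}(1+x/x_w)^{-1}$. This function is decreasing, it is at least $(1+x)^{-2}$, and $\int_0^x\eps\le C\Delta(x)$. We first show
 \begin{equation}\label{increment}
  \ell(x)-\ell(x-z)\ge\ell'(x)z-C\eps(x)(1+z)^3,\qquad0\le z\le x .
 \end{equation}
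 From $U(x-t)\ge(1-t/x)U(x)$ we get $\ell'(x-t)\ge\ell'(x)-Ct/x$. So the left hand side falls short of $\ell'(x)z$ by at most $Cz^2/x\le Cz(1+z)/(1+x)$, which settles the case $x\le2x_w$. If $x>2x_w$ and $z\le x/2$, there is no shortfall by \eqref{far}. If $z>x/2$, the shortfall is at most $\gamma^*z\le4\gamma^*\eps(x)(1+z)^3$.

 For positive constants $A$ and $B$ to be chosen, set
 \[
  L(x)=\ell(x)+A\int_0^x\eps(t)\,dt,\qquad f=e^{-B-L},\qquad G=\gamma^*+A .
 \]
 Since $\eps$ decreases, \eqref{increment} also holds for $L$, with the same $C$. Fix $x>0$ and $u\in[0,1]$, and write $\alpha=L'(x)\le G$. By Lemma~\ref{lem:verif}(i), it suffices to show $\LL^uf(x)\ge0$.

 Suppose first that $\min\{u,u^*\}>U(x)$. Then $g_w(x,u)>e^{-\ell(x)}\ge e^Bf(x)$, and hence
 \[
  \LL^uf(x)/f(x)\ge-bG-\lambda-\delta+\lambda e^B .
 \]
 This is nonnegative once $B$ is large in terms of $A$.

 Now suppose that $\min\{u,u^*\}\le U(x)$, so that $\alpha\ge\gamma(u)+A\eps(x)$. Let $Z=L(x)-L(x-uY)$ if $uY<x$, and $Z=L(x)+B$ otherwise. As $w\ge1$,
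 \[
  \LL^uf(x)/f(x)\ge-c(u)\alpha-\lambda-\delta+\lambda\E[e^Z].
 \]
 Using \eqref{increment} for $L$ with $z=\min\{uY,x\}$, we find
 \[
  Z\ge u\alpha Y-C\eps(x)(1+Y)^3-GY\one_{Y\ge x+B/G}.
 \]
 Put $v=\min\{u,s_0/\alpha\}$ and $s=v\alpha\le s_0$. Then $v\le u^*$, because $u>u^*$ forces $\alpha\ge\gamma^*=s_0/u^*$. Also $\lambda m'(s)(u-v)=b(u-v)$, because $v=u$ or $s=s_0$. The inequality $e^Z\ge e^{sY}(1+Z-sY)$ therefore leads to
 \[
  \LL^uf(x)/f(x)\ge\psi(v,\alpha)-C_1\eps(x)-\lambda G\,\E\left[Ye^{s_0Y}\one_{Y\ge x+B/G}\right],
 \]
 where $C_1$ does not depend on $A$ or $B$. By \eqref{convex}, $\psi(v,\alpha)\ge\delta A\eps(x)/\gamma^*$. Choose $A=\gamma^*(C_1+1)/\delta$. By (A1), the last expectation decays exponentially in $x+B/G$. So we can choose $B$ large enough for the first case and such that the last term is at most $(1+x)^{-2}\le\eps(x)$ in absolute value, for all $x$. Neither choice involves $w$.
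\end{proof}

For the upper bound, the difficulty is that the retention may fall quickly. We charge each fall to the total variation of $\tilde U$, which turns out to be only logarithmic.

\begin{lemma}\label{lem:upper}
 $\Phi^{\tilde U}_w(x)\le\exp(-\ell(x)+C\Delta(x))$.
\end{lemma}
\begin{proof}
 Monotonicity of $\rho$ gives $\frac{x}{x+2}U(x+2)\le\tilde U(x)\le U(x)$. Together with \eqref{far} and the Lipschitz continuity of $\gamma$, this implies
 \begin{equation}\label{smoothing}
  \int_0^x\gamma(\tilde U(t))\,dt\ge\ell(x)-C\Delta(x).
 \end{equation}
 From $\bar F(1/\rho(1))\le e^{-\ell(1)}\le e^{-\kappa}$ we see that $\rho(1)\le C$. As $\tilde U(x)/x$ is nonincreasing, $\tilde U'(x)\le\tilde U(x)/x\le C/(1+x)$ a.e. Since $\tilde U(0)=0$ and $\tilde U\ge0$, the negative variation of $\tilde U$ on $[0,x]$ is at most the positive one. Consequently
 \[
  \mu(t):=|\tilde U'(t)|+\frac{\one_{t\le x_w}}{1+t}\qquad\text{satisfies}\qquad\int_0^x\mu(t)\,dt\le C\Delta(x).
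 \]
 Let $A\ge\max\{1,6/\kappa,1/\sigma_1,2/(s_1-s_0)\}$ and define
 \[
  h(x)=\int_0^\infty e^{-|x-t|/A}\mu(t)\,dt,\quad\eps=\frac{h}{1+Ah},\quad L(x)=\int_0^x\frac{\gamma(\tilde U(t))}{1+Ah(t)}\,dt .
 \]
 Thus $L'=(1-A\eps)\gamma(\tilde U)$. We check Lemma~\ref{lem:verif}(ii) for $f=e^{B-L}$. Fix $x>0$ and let $u=\tilde U(x)$.

 We begin with the claims that do not cause ruin. For $0\le t\le x$ we have $\int_{x-t}^x\mu\le e^{t/A}h(x)$. Also $h(x-t)\ge e^{-t/A}h(x)$, so that $A(h(x)-h(x-t))\le th(x)$. Hence
 \begin{align*}
  L'(x-t)-L'(x)&=\frac{\gamma(\tilde U(x-t))-\gamma(\tilde U(x))}{1+Ah(x)}+L'(x-t)\frac{A(h(x)-h(x-t))}{1+Ah(x)}\\
  &\le\eps(x)\big(Ce^{t/A}+\gamma^*t\big).
 \end{align*}
 We integrate over $t\in[0,z]$ and use $L(x)-L(x-z)\le\gamma^*z$ to get
 \[
  e^{L(x)-L(x-z)}\le e^{L'(x)z}+C\eps(x)(1+z)^2e^{(\gamma^*+1/A)z},\qquad0\le z\le x .
 \]
 Insert $z=uY$ and note that $u(\gamma^*+1/A)\le(s_0+s_1)/2$. By \eqref{convex}, $\psi(u,L'(x))\le-\delta A\eps(x)$. So
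 \begin{equation}\label{super}
  \LL^uf(x)/f(x)\le(C_2-\delta A)\eps(x)+\lambda e^{-B}g_w(x,u)e^{L(x)},
 \end{equation}
 where $C_2$ does not depend on $A$ or $B$.

 Next we show that $g_w(x,u)e^{L(x)}\le(A+6)\eps(x)$. For $0\le t\le x_w$, integrating over a unit subinterval of $[0,x_w]$ that contains $t$ gives $h(t)\ge1/(6+6t)$, that is $\eps(t)\ge1/(A+6+6t)$. Moreover $\ell'-L'\ge\kappa A\eps\ge6\eps$. If $x\le x_w$, then $u\le U(x)$ yields
 \[
  g_w(x,u)e^{L(x)}\le e^{L(x)-\ell(x)}\le\frac{A+6}{A+6+6x}\le(A+6)\eps(x).
 \]
 If $x>x_w$, we use $h(x)\ge e^{-x/A}h(0)\ge e^{-x/A}/6$. It gives $(A+6)\eps(x)\ge e^{-x/A}\ge e^{-\sigma_1x}$, and \eqref{far} applies because $L\le\ell$.

 Now fix $A$ with $\delta A\ge C_2+1$ and $B\ge0$ with $e^B\ge\lambda(A+6)$. Then \eqref{super} is nonpositive, so $\Phi_w^{\tilde U}\le e^{B-L}$. Finally, $\Delta(x+|t|)\le\Delta(x)+|t|$ gives
 \[
  \int_0^xh(t)\,dt\le C\int_{\R}e^{-|t|/A}\Delta(x+|t|)\,dt\le C\Delta(x).
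 \]
 With $L'\ge\gamma(\tilde U)-\gamma^*Ah$ and \eqref{smoothing}, we obtain $L\ge\ell-C\Delta$.
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:upper} together prove Theorem~\ref{thm:value}.

\section{Least Favourable Penalties}
Throughout this section we assume (A2) and write $n=\log M$ and $\xi=x/n$. The terms $o(1)$ and $o(n)$ refer to $M\to\infty$ and are uniform in everything except the model parameters. For fixed $0\le s<\nu$, condition (A2) gives, as $y\to\infty$,
\begin{equation}\label{tail}
 \E\left[e^{s(Y-y)}\one_{Y\ge y}\right]=\bar F(y)+s\int_0^\infty e^{st}\bar F(y+t)\,dt=e^{-\nu y+o(y)} .
\end{equation}
In particular, the error in the exponent is $o(n)$ uniformly for $0\le y\le Cn$.

To a nondecreasing $\omega:(0,\infty)\to[0,1]$ we attach two members of $\W_M$. Both equal $1$ for $x=0$, and for $x>0$ they are
\[
 \underline w_\omega(x,y)=M^{\omega(x/n)},\qquad\overline w_\omega(x,y)=\min\{M,\ M^{\omega(x/n)}e^{\gamma^*y}\}.
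\]

\begin{lemma}\label{lem:scale}
 For $w\in\{\underline w_\omega,\overline w_\omega\}$ and $x>0$, both $V_w(x)$ and $\Phi_w^{\tilde U_w}(x)$ are of the form $e^{-\gamma^*x}M^{\Lambda_\omega(\xi)+o(1)}$.
\end{lemma}
\begin{proof}
 Let $k(x)=\gamma^*x-n\Lambda_\omega(\xi)$. Define $y=y(x)$ by
 \[
  \nu y=\gamma^*x+\max\{n(\omega(\xi)-\Lambda_\omega(\xi)),\ \sigma x\}
 \]
 and put $P(x)=x/y\le u^*$. By \eqref{limitode}, $k'=\gamma(P)$. Furthermore $\nu y\ge k(x)+n\omega(\xi)$, with equality if $P(x)<u^*$. As $\gamma^*P\le s_0$,
 \[
  M^{\omega(\xi)}\bar F(y)\le g_w(x,P(x))\le M^{\omega(\xi)}\,\E\left[e^{s_0(Y-y)}\one_{Y\ge y}\right].
 \]
 If $x\le2n/\sigma$, then $y\le Cn$. So \eqref{tail} gives $g_w(x,P(x))\le e^{-k(x)+o(n)}$, and also $g_w(x,P(x))\ge e^{-k(x)-o(n)}$ when $P(x)<u^*$. If $x>2n/\sigma$, then $P(x)=u^*$ and $g_w(x,u^*)e^{k(x)}\le e^{n-\sigma x+o(x)}\le1$ for large $n$. Lemma~\ref{lem:ode}, applied to $k$ shifted by constants of size $o(n)$, shows $\ell_w=k+o(n)$. The claim now follows from Theorem~\ref{thm:value}.
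\end{proof}

For step functions, \eqref{limitode} can be integrated. This is where $\Omega$ comes from.

\begin{lemma}\label{lem:step}
 If $\omega=\chi\one_{(\zeta,\infty)}$ with $0<\chi\le1$ and $\zeta\ge0$, then $\Lambda_\omega(\xi)=\chi-\chi\Omega(\zeta/\chi)$ for $\xi\ge1/\sigma$.
\end{lemma}
\begin{proof}
 For $\xi\ge\zeta$, the function $D=\chi-\Lambda_\omega$ solves $D'=-\phi(D/\xi)$ with $D(\zeta)=\chi$. It stays positive, since $D'=0$ whenever $D\le\sigma\xi$. With $t=\xi/D$,
 \[
  \frac{d}{d\xi}\big(D\,\Omega(\xi/D)\big)=\Omega'(t)\big(1+t\phi(1/t)\big)-\Omega(t)\phi(1/t)=0 .
 \]
 For large $\xi$ we have $\Omega(\xi/D)=1$, and so $D=\chi\Omega(\zeta/\chi)$. It remains to recall that $\Lambda_\omega$ is constant on $[1/\sigma,\infty)$.
\end{proof}

Write $\Lambda^\zeta$ for $\Lambda_\omega$ with $\omega=\one_{(\zeta,\infty)}$. For $z,d\ge0$ let
\[
 w_{z,d}(x,y)=1+(M-1)\one_{x>z,\,y\ge d}.
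\]
The last two lemmas give
\begin{equation}\label{threshold}
 V_{w_{z,0}}(x)=e^{-\gamma^*x}M^{\Lambda^{z/n}(\xi)+o(1)},\qquad\Lambda^\zeta(\xi)=1-\Omega(\zeta)\ \text{ for }\xi\ge1/\sigma .
\end{equation}
With $\omega=0$ we also get, for every $w\in\W_M$,
\begin{equation}\label{base}
 V_w(x)\ge V_1(x)=e^{-\gamma^*x}M^{o(1)}.
\end{equation}
The next lemma bounds an arbitrary penalty pointwise in terms of its own value function.

\begin{lemma}\label{lem:envelope}
 For $w\in\W_M$, $x,z>0$ and $d\ge0$,
 \[
  w(z,d)\le V_w(x)\,e^{\gamma^*(x+d)}M^{1-\Lambda^{z/n}(\xi)+o(1)} .
 \]
\end{lemma}
\begin{proof}
 Monotonicity gives $w\ge M^{-1}w(z,d)\,w_{z,d}$, hence $V_w\ge M^{-1}w(z,d)V_{w_{z,d}}$. By Theorem~\ref{thm:value} and \eqref{threshold}, it is enough to prove $\ell_{w_{z,d}}\le\ell_{w_{z,0}}+\gamma^*d$.

 On $[0,z]$ these two functions solve the same equation, so they coincide there. For $t>z$ and $u>0$,
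 \[
  g_{w_{z,d}}(t,u)\ge M\bar F((t+d)/u)=g_{w_{z,0}}(t+d,u).
 \]
 Therefore Lemma~\ref{lem:ode}(ii) applies with $k(t)=\ell_{w_{z,0}}(t+d)$ and $P(t)=U_{w_{z,0}}(t+d)$. It yields $\ell_{w_{z,d}}(t)\le\ell_{w_{z,0}}(t+d)\le\ell_{w_{z,0}}(t)+\gamma^*d$.
\end{proof}

In both remaining proofs we put $J=\lceil n/\sigma\rceil$.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
 Let $\xi\ge1/\sigma$. For (i), we use the pointwise inequality
 \[
  \underline w_\Omega\le e^{\gamma^*}\sum_{j=0}^JM^{\Omega(j/n)-1}w_{j,0}.
 \]
 If the surplus lies in $(j,j+1]$ with $j<J$, the $j$-th term alone suffices, as $\Omega'\le\gamma^*$. If the surplus is $0$ or exceeds $J$, the last term suffices. For any strategy $u$, we have $\Phi^u_{w_{j,0}}(x)\le\Reg^u_M(x)V_{w_{j,0}}(x)$. Thus Lemma~\ref{lem:scale} and \eqref{threshold} give
 \[
  e^{-\gamma^*x}M^{q-o(1)}\le\Phi^u_{\underline w_\Omega}(x)\le(J+1)\,\Reg^u_M(x)\,e^{-\gamma^*x}M^{o(1)},
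 \]
 which is (i).

 For (ii), let $w\in\W_M$. By Lemma~\ref{lem:envelope}, \eqref{threshold} and \eqref{base},
 \begin{equation}\label{dominate}
  w\le V_w(x)e^{\gamma^*x}M^{o(1)}\,\overline w_\Omega
 \end{equation}
 holds at $(0,0)$ and at all points with positive surplus, that is, almost surely at ruin. So every strategy satisfies $\Reg^u_M(x)\le e^{\gamma^*x}M^{o(1)}\Phi^u_{\overline w_\Omega}(x)$. By Lemma~\ref{lem:scale}, the rule $U=\tilde U_{\overline w_\Omega}$ has the property claimed in (ii).

 For (iii), let $X$ be controlled by $u^*$ and continued after ruin. We change the measure with the martingale $e^{-\gamma^*(X_t-x)-\delta t}$. Under the new measure $\tilde\Pro$, the process $X$ is again compound Poisson with linear drift and integrable downward jumps. Its mean increment per unit time is $-\partial_\alpha\psi(u^*,\gamma^*)<0$. Hence the expected time it spends in a unit interval is at most $C$, whatever the interval and the starting point. Smooth ruin contributes at most $e^{-\gamma^*x}$ to $\Phi^{u^*}_w(x)$, and ruin by a claim contributes
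 \begin{equation}\label{tilt}
  \lambda e^{-\gamma^*x}\,\tilde\E_x\int_0^\tau e^{\gamma^*X_t}g_w(X_t,u^*)\,dt .
 \end{equation}
 By \eqref{tail}, $e^{\gamma^*z}g_{\overline w_\Omega}(z,u^*)\le CM^{\Omega(z/n)}e^{-\sigma z+o(z)}$. This is at most $M^{\bar p+o(1)}$ for $z\le2n/\sigma$ and, for large $n$, at most $e^{-\sigma z/4}$ for $z>2n/\sigma$. Summing over unit intervals and using \eqref{dominate}, we get $\Reg^{u^*}_M(x)\le M^{\bar p+o(1)}$.

 Conversely, let $\zeta$ attain the maximum in the definition of $\bar p$ and set $z=n\zeta$. Since $\bar p\ge p>0$, we have $\zeta<1/\sigma$. So for any fixed $K>1$ we have $x>z+K$ once $n$ is large. By the compensation theorem and the bound on occupation times, the $\tilde\Pro$-probability of ever jumping from $[z+K,\infty)$ to below $z+1$ is at most $C\sum_{j\ge0}\tilde\Pro(u^*Y>K-1+j)$. Fix $K$ so that this is at most $1/2$. Then $X$ visits $[z+1,z+K]$ before ruin with probability at least $1/2$. Afterwards it stays in $(z,z+K+1)$ at least until the next claim or until a time $1/(a+b)$ has passed. For $w=w_{z,0}$, the integrand in \eqref{tilt} is $M^{1-\sigma\zeta+o(1)}$ on this interval. Dividing by \eqref{threshold} gives $\Reg^{u^*}_M(x)\ge M^{\Omega(\zeta)-\sigma\zeta-o(1)}$, and (iii) follows.

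 It remains to compare the exponents. Clearly $0<p\le\bar p<1$. Since $p\le\Omega\le1$, monotonicity of $\Lambda_\omega$ in $\omega$ and Lemma~\ref{lem:step} with $\zeta=0$ give $p(1-p)\le q\le1-p$. From $\phi(v)\le C(v-\sigma)^+$ we obtain $\Lambda_\Omega'(\xi)\le C(\bar p-\Lambda_\Omega(\xi))^+/\xi$. As $\Lambda_\Omega<\bar p$ near $0$, Gronwall's inequality shows $q<\bar p$. Finally, $u^*\gamma^*\le\nu/2$ means $\sigma\ge\gamma^*\ge\Omega'$, and then $\bar p=\Omega(0)$.
\end{proof}

\begin{remark}
 The rule in (ii) relies on smooth ruin. For $w=\overline w_\Omega$ we have $M^p\bar F(1/\rho_w(1))\le1$, so $\tilde U_w(x)\le x\rho_w(1)\le(\nu+o(1))x/(p\log M)$. Its premium rate is thus negative on an initial interval of length at least a constant times $\log M$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
 Let $\chi=1/(1+I)$ and $\Lambda(\xi)=\int_0^\xi\phi(\chi/t)\,dt$. Then $\Lambda$ increases to $\chi I=1-\chi$, which it reaches at $\chi/\sigma$. For $\omega=\chi+\Lambda$ we therefore have $\omega\le1$, $\omega'\le\gamma^*$ and $\Lambda_\omega=\Lambda$.

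 For the upper bound, observe that $\Lambda^\zeta(\xi)\ge\Lambda(\xi)-\Lambda(\zeta)$. This is clear if $\xi\le\zeta$ or $\Lambda^\zeta(\xi)\ge1-\chi$. Otherwise $1-\Lambda^\zeta>\chi$ on $[\zeta,\xi]$, and so $(\Lambda^\zeta)'\ge\Lambda'$ there. Lemma~\ref{lem:envelope} and \eqref{base} now show that for $w\in\W_M$ and $x>0$, almost surely at ruin,
 \[
  w\le V_w(x)e^{\gamma^*x}M^{1-\chi-\Lambda(\xi)+o(1)}\,\overline w_\omega .
 \]
 By Lemma~\ref{lem:scale}, the rule $U=\tilde U_{\overline w_\omega}$ has $\Reg^U_M(x)\le M^{1-\chi+o(1)}$ for all $x>0$.

 For the lower bound, let $U$ be any feedback rule and put
 \[
  R=\sup_{x>0}\Reg^U_M(x),\qquad K=\sup_{0<x\le J+1}\frac{V_{\underline w_\omega}(x)}{\Phi^U_1(x)}\le M .
 \]
 Start in $x\le J+1$ and let $H_j$ be the first entrance time of $X$ into $[j,j+1]$. As $X$ has no upward jumps, it cannot be above $J$ before $H_J$. Hence, as in the previous proof, the penalties paid at ruin almost surely satisfy
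 \begin{equation}\label{bands}
  \underline w_\omega\le1+e^{\gamma^*}\sum_{j=0}^JM^{\omega(j/n)-1}w_{j,0}\one_{H_j<\tau}.
 \end{equation}
 For positive $y\in[j,j+1]$, Lemma~\ref{lem:scale} gives $V_{w_{j,0}}(y)=e^{-\gamma^*y}M^{o(1)}$ and $V_{\underline w_\omega}(y)=e^{-\gamma^*y}M^{\omega(j/n)-\chi+o(1)}$. Consequently
 \[
  M^{\omega(j/n)-1}\Phi^U_{w_{j,0}}(y)\le RM^{\chi-1+o(1)}V_{\underline w_\omega}(y)\le RM^{\chi-1+o(1)}K\Phi_1^U(y).
 \]
 We take discounted expectations in \eqref{bands} and use the strong Markov property at each $H_j$. Since $\E_x[e^{-\delta H_j}\Phi_1^U(X_{H_j})\one_{H_j<\tau}]\le\Phi^U_1(x)$, we arrive at
 \[
  V_{\underline w_\omega}(x)\le\Phi^U_{\underline w_\omega}(x)\le\big(1+RM^{\chi-1+o(1)}K\big)\Phi^U_1(x).
 \]
 Thus $K\le1+RM^{\chi-1+o(1)}K$. If $K>2$, this implies $R\ge M^{1-\chi-o(1)}$. If $K\le2$, then
 \[
  R\ge\frac{\Phi^U_1(J)}{V_1(J)}\ge\frac{V_{\underline w_\omega}(J)}{2V_1(J)}=M^{1-\chi+o(1)} .
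 \]
 Since $1-\chi=I/(1+I)$, the proof is complete.
\end{proof}

\section{Examples}
Under (A2), the substitution $t=u/(\nu-u\gamma^*)$ turns $\phi(1/t)$ into $\gamma^*-\gamma(u)$. Integrating $d\log(1+t\phi(1/t))$ and $d(t\phi(1/t))$, both of which have total integral zero, we obtain
\begin{equation}\label{explicit}
 p=\exp\Big(-\int_0^{u^*}\frac{u\gamma'(u)}{\nu-u\gamma(u)}\,du\Big),\qquad I=\int_0^{u^*}\frac{u\gamma'(u)}{\nu-u\gamma^*}\,du .
\end{equation}

\subsection{Exponential Claims}
Here $\nu=1/\beta$ and $s_0/\nu=1-(1+\theta)^{-1/2}$, so $\bar p=p$ whenever $\theta\le3$. Suppose that $u^*<1$. Let $t_0=\sqrt{1+\theta}-1$, and let $t_\pm$ be the roots of $t^2-(\theta+\delta/\lambda)t-\delta/\lambda$. In the variable $t=s/(\nu-s)$ we have $a\Gamma=\lambda(t_+-t)(t-t_-)/(1+t)$, and the first integral in \eqref{explicit} becomes $\int_0^{t_0}t\,d\log\Gamma$. This gives
\[
 p=\frac{e^{-t_0}}{1+t_0}\Big(1-\frac{t_0}{t_+}\Big)^{-t_+}\Big(1-\frac{t_0}{t_-}\Big)^{-t_-}.
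\]
For the parameters of \cite{pt}, namely $\lambda=\beta=1$, $\eta=0.5$ and $\theta=0.7$, we get the following rounded values. The last column is computed from \eqref{explicit} by quadrature.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$\delta$ & $u^*$ & $\bar p=p$ & $p(1-p)$ & $I/(1+I)$\\
\midrule
$0.05$ & $0.327$ & $0.924$ & $0.070$ & $0.075$\\
$0.10$ & $0.242$ & $0.948$ & $0.050$ & $0.052$\\
\bottomrule
\end{tabular}
\end{center}
By Theorems~\ref{thm:large} and~\ref{thm:all}, $q$ lies between the last two columns. So $u^*$ loses nearly the whole range $M$ of the penalty. A dynamic strategy avoids most of this loss, but no strategy avoids all of it.

\subsection{Unbounded Penalties}
Theorem~\ref{thm:value} also shows at which exponential growth even the decay rate starts to depend on the penalty. Assume (A2) and let $w(x,y)=e^{\alpha_1x+\alpha_2y}$ with $\alpha_1,\alpha_2\ge0$. Let $\bar u$ be the largest $u\le u^*$ with $u(\alpha_1+\gamma(u))\le\nu$ and $u\alpha_2\le\nu$.

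By \eqref{tail}, the function $x\mapsto g_w(x,u)e^{\gamma(u)x}$ is bounded for $u<\bar u$. For $\bar u<u\le u^*$ it is infinite or bounded away from zero. Lemma~\ref{lem:ode} with constant $P$, the bound $\ell_w(x)\le\gamma^*x$ and Theorem~\ref{thm:value} then give
\[
 \lim_{x\to\infty}-\frac1x\log V_w(x)=\gamma(\bar u).
\]
This rate equals $\gamma^*$ if and only if $\alpha_1\le\sigma$ and $\alpha_2\le\nu/u^*$.

\subsection{A Note on the Scope}
The exponents describe the limit $M\to\infty$, and the table is not a numerical bound for any particular $M$. Theorem~\ref{thm:value} shows that $\tilde U_w$ has nearly minimal cost, but not that it is pointwise close to a minimizer in the HJB equation. Heavy tails, non-monotone penalties and non-proportional contracts are not covered.

\end{document}
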